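\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\PER}{\mathrm{PER}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\zN}{\mathbf{z}^N}
\newcommand{\ZN}{\mathbf{Z}^N}

\title{A short proof of the excess risk bound for epistemic uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information between the parameter and the prediction is a standard measure of epistemic uncertainty (EU) in approximate Bayesian inference. Futami, Iwata, Ueda, Sato and Sugiyama bounded it, together with the prediction excess risk, in terms of the square root of the excess risk when the log density ratio is sub-Gaussian. Their proof uses H\"older's inequality and the transportation lemma, which rests on the Donsker--Varadhan formula and an inverse Legendre transform. We prove their theorem, with the same hypotheses and the same constant, from Jensen's inequality for the logarithm alone. One three-step argument gives both its conditional and its unconditional form. The argument needs the sub-Gaussian condition only for exponents in $(0,2]$. We also show that no open subinterval of this range can be omitted and that the constant is optimal.
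\end{abstract}

\section{Introduction}
A prediction is more useful when it comes with a statement of how uncertain it is. Part of that uncertainty is aleatoric: it is due to noise and remains however much data we collect. The rest is epistemic uncertainty (EU), which should disappear as the training set grows. Bayesian methods commonly report EU as the mutual information between the parameter and the predicted label \cite{depeweg}.

For the exact posterior, Xu and Raginsky \cite{xr} identified this mutual information with an excess risk and derived its rate of convergence. Their analysis does not cover the approximate posteriors used in practice. Futami et al.\ \cite{futami22} treated an arbitrary posterior by introducing the Bayesian excess risk (BER), which equals the mutual information under the log loss, and the prediction excess risk (PER). Their main theorem \cite[Theorem~3]{futami22} compares these with the ordinary excess risk (ER). For a well-specified model with a sub-Gaussian log density ratio, it takes the form
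\[
\PER+\BER\le\sqrt{2\sigma^2\,\ER}.
\]
Every PAC-Bayesian bound on ER therefore yields a rate for EU.

The proof in \cite{futami22} applies a transportation lemma, valid for arbitrary test functions, at each parameter value. It then recombines the resulting square roots by H\"older's inequality. Two observations make both tools unnecessary. First, the only test function needed is the log density ratio itself, and for this function changing the measure just lowers the exponent by one. Second, the inequality so obtained is linear in everything that depends on the parameter, so it can be averaged as it stands.

This paper makes two contributions.
\begin{itemize}
\item We prove the theorem at full strength using only Jensen's inequality for the logarithm (Theorem~\ref{thm:main}). The central step is the single line Eq.~\eqref{eq:key}.
\item We show that the constant cannot be improved, and we determine which exponents in the sub-Gaussian condition are needed (Remark~\ref{rmk:two} and Proposition~\ref{prop:tight}). The proof of Theorem~\ref{thm:main} does not depend on these results.
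\end{itemize}

\section{Background of excess risk and epistemic uncertainty}
We recall the setting of \cite{futami22} for the log loss. The squared loss is discussed in Appendix~\ref{app:square}.

\subsection{Excess risk and the PAC-Bayesian bound}
The training data $\ZN=(Z_1,\dots,Z_N)$ and the test point $Z=(X,Y)$ are drawn independently from $\nu(Z)=\nu(Y|X)\nu(X)$. A model is a jointly measurable family of densities $p(y|x,\theta)$ with respect to a $\sigma$-finite measure. It is {\bf well specified} if $\nu(y|x)=p(y|x,\theta^*)$ for some $\theta^*$. A learning algorithm returns a distribution $q(\theta|\zN)$, which need not come from Bayes' rule. Given $(x,\zN)$, we abbreviate
\[
p_\theta:=p(\cdot|x,\theta),\qquad p_*:=p(\cdot|x,\theta^*),\qquad q:=q(\cdot|\zN),\qquad p^q:=\E_q\,p_\theta .
\]
The {\bf excess risk} is
\begin{equation}\label{eq:ER}
\ER(Y|x,\zN,\theta^*):=\E_q\E_{\nu(Y|x)}[-\ln p_\theta(Y)]-\E_{\nu(Y|x)}[-\ln p_*(Y)].
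\end{equation}
We write $\ER(Y|X,\ZN,\theta^*)$ for its average over $\nu(\ZN)\nu(X)$. PAC-Bayesian theory \cite{alquier} supplies bounds of the form
\begin{equation}\label{eq:pac}
\ER(Y|X,\ZN,\theta^*)\le C_1\frac{\ln N}{N^\alpha}.
\end{equation}
Here, as in \cite{futami22}, Eq.~\eqref{eq:pac} enters only as a hypothesis.

\subsection{Prediction excess risk and Bayesian excess risk}
The {\bf prediction excess risk} and the {\bf Bayesian excess risk} both compare the predictive distribution $p^q$ with a Bayes rule. The first draws the label from the true distribution, and the second draws it from the model:
\begin{align}
\PER(Y|x,\zN)&:=\E_{\nu(Y|x)}[-\ln p^q(Y)]-\inf_{\tilde\phi}\E_{\nu(Y|x)}[-\ln\tilde\phi(Y|x)],\label{eq:PER}\\
\BER(Y|x,\zN)&:=\E_q\E_{p_\theta}[-\ln p^q(Y)]-\inf_{\phi}\E_q\E_{p_\theta}[-\ln\phi(Y|x,\theta)].\label{eq:BER}
\end{align}
The infima run over conditional densities. The unconditional versions $\PER(Y|X,\ZN)$ and $\BER(Y|X,\ZN)$ are defined by averaging every risk over $\nu(\ZN)\nu(X)$ before taking the infima.

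\section{Analysis of epistemic uncertainty based on Jensen's inequality}
We address two questions. {\bf (Q1)} How little is needed to bound $\PER+\BER$ by the excess risk? {\bf (Q2)} Could a more elaborate argument give a better constant? Sections~\ref{sec:kl} and \ref{sec:main} contain the complete proof of the bound, and Section~\ref{sec:tight} answers the second question.

\subsection{Relation between the excess risks and KL divergence}\label{sec:kl}
Our only tool is Jensen's inequality $\E\ln W\le\ln\E W$. For densities $p$ and $r$, let $\KL(p|r):=\E_p\ln(p/r)$. Taking $W=r/p$ gives $\KL(p|r)\ge0$, so $r=p$ minimizes $\E_p[-\ln r]$. The negative part of $\ln(p/r)$ is at most $r/p$, whose mean under $p$ is at most one. This justifies all sums and exchanges of expectations of log ratios below.

To treat the conditional and unconditional risks together, we drop their arguments and write
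\[
\langle\,\cdot\,\rangle:=\E_{q(\theta|\zN)}\ \text{ (conditional case)},\qquad
\langle\,\cdot\,\rangle:=\E_{\nu(\ZN)q(\theta|\ZN)\nu(X)}\ \text{ (unconditional case)}.
\]
Let the model be well specified. In both cases the infima in Eqs.~\eqref{eq:PER} and \eqref{eq:BER} are attained at $\tilde\phi=p_*$ and $\phi=p_\theta$. The definitions therefore read
\begin{equation}\label{eq:kl}
\ER=\langle\KL(p_*|p_\theta)\rangle,\qquad
\PER=\langle\KL(p_*|p^q)\rangle,\qquad
\BER=\langle\KL(p_\theta|p^q)\rangle .
\end{equation}
The last quantity is the conditional mutual information that measures EU. The differences in Eqs.~\eqref{eq:ER}--\eqref{eq:BER} presuppose finite Bayes risks. If these are not finite, Eq.~\eqref{eq:kl} serves as the definition and nothing below changes.

\subsection{Proof of the excess risk bound}\label{sec:main}
The hypothesis concerns the log density ratio $L:=\ln(p_*/p_\theta)$.

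\begin{assumption}\label{ass}
For each $(x,\theta)$, the mean $\E_{p_\theta}L$ is finite and
\begin{equation}\label{eq:subg}
\ln\E_{p_\theta}e^{\rho(L-\E_{p_\theta}L)}\le\frac{\rho^2\sigma^2(x,\theta)}{2}\qquad\text{for all }\rho>0 .
\end{equation}
\end{assumption}

\begin{thm}[{\cite[Theorem~3]{futami22}}]\label{thm:main}
Let the model be well specified and let Assumption~\ref{ass} hold. For every $(x,\zN)$ with $\E_{q(\theta|\zN)}\sigma^2(x,\theta)<\sigma_p^2<\infty$,
\begin{equation}\label{eq:cond}
\PER(Y|x,\zN)+\BER(Y|x,\zN)\le\sqrt{2\sigma_p^2\,\ER(Y|x,\zN,\theta^*)} .
\end{equation}
If $\E_{\nu(\ZN)q(\theta|\ZN)\nu(X)}\sigma^2(X,\theta)<\sigma_q^2<\infty$ and Eq.~\eqref{eq:pac} holds, then
\begin{equation}\label{eq:uncond}
\begin{split}
\PER(Y|X,\ZN)+\BER(Y|X,\ZN)&\le\sqrt{2\sigma_q^2\,\ER(Y|X,\ZN,\theta^*)}\\
&\le\sqrt{\frac{2\sigma_q^2C_1\ln N}{N^\alpha}} .
\end{split}
\end{equation}
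\end{thm}

\begin{proof}
Let $s^2>0$ stand for $\sigma_p^2$ or $\sigma_q^2$, according to the case, and put
\[
a:=\KL(p_*|p_\theta)=\E_{p_*}L,\qquad b:=\KL(p_\theta|p_*)=-\E_{p_\theta}L .
\]
We may assume that $\ER=\langle a\rangle$ is finite. Then, almost surely, $a$ and $b$ are both finite, so $p_*$ and $p_\theta$ have the same null sets.

\emph{Step 1.} Jensen's inequality gives $\ln p^q\ge\E_q\ln p_\theta$, and hence $\PER\le\langle a\rangle$. Writing $\ln(p_\theta/p_*)=\ln(p_\theta/p^q)+\ln(p^q/p_*)$ gives $\langle b\rangle=\BER+\langle\KL(p^q|p_*)\rangle\ge\BER$.

\emph{Step 2.} Since $p_\theta e^{L}=p_*$, Eq.~\eqref{eq:subg} and Jensen's inequality give, for every $\rho>0$,
\begin{equation}\label{eq:key}
\frac{\rho^2\sigma^2(x,\theta)}{2}\ \ge\ \ln\E_{p_\theta}e^{\rho(L+b)}\ =\ \rho b+\ln\E_{p_*}e^{(\rho-1)L}\ \ge\ \rho b+(\rho-1)a .
\end{equation}

\emph{Step 3.} Average Eq.~\eqref{eq:key}, divide by $\rho$, and use Step~1:
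\begin{equation}\label{eq:avg}
\PER+\BER\le\langle a+b\rangle\le\frac{\ER}{\rho}+\frac{\rho s^2}{2}.
\end{equation}
Take $\rho=\sqrt{2\ER/s^2}$, or let $\rho\to0$ if $\ER=0$. The right-hand side becomes $\sqrt{2s^2\ER}$. The last inequality in Eq.~\eqref{eq:uncond} follows by substituting Eq.~\eqref{eq:pac}.
\end{proof}

\begin{rmk}\label{rmk:two}
The proof needs Eq.~\eqref{eq:subg} only for $\rho\in(0,2]$. Indeed, for finite $\ER$, Eq.~\eqref{eq:avg} at $\rho=2$ gives $\ER\le\langle a+b\rangle\le\ER/2+s^2$. Thus $\ER\le2s^2$, and the exponent chosen in Step~3 is at most $2$.
\end{rmk}

\begin{rmk}
Other tail conditions need no further tools. If the right-hand side of Eq.~\eqref{eq:subg} is replaced by a measurable function $h(\rho,x,\theta)\ge0$ on some range of $\rho$, the same lines give $\PER+\BER\le(\ER+\langle h\rangle)/\rho$ on that range. Neither convexity nor differentiability of $h$ is used. For example, let $h=\rho^2s^2/(2(1-c\rho))$ for $0<\rho<1/c$. The choice $1/\rho=c+\sqrt{s^2/(2\ER)}$ gives the sub-gamma bound $\sqrt{2s^2\ER}+c\,\ER$ of \cite[Appendix~E]{futami22}.
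\end{rmk}

\subsection{Tightness of the excess risk bound}\label{sec:tight}
The three steps can be asymptotically tight at the same time, for any prescribed ratio between BER and PER.

\begin{prop}\label{prop:tight}
{\rm (i)} For every $\kappa>0$ there is a family of well-specified finite models and posteriors, each satisfying Assumption~\ref{ass} with $\sigma^2$ independent of $(x,\theta)$, along which
\[
\frac{\PER}{\ER}\to1,\qquad\frac{\BER}{\ER}\to\kappa,\qquad\frac{\PER+\BER}{\sqrt{2\sigma^2\ER}}\to1 .
\]
{\rm (ii)} Let $J\subset(0,2)$ be a nonempty open interval. If Eq.~\eqref{eq:subg} is required only for positive $\rho\notin J$, then Eq.~\eqref{eq:cond} can fail.
\end{prop}

The proof is in Appendix~\ref{app:tight}. By (i), the constant $2$ in Eq.~\eqref{eq:cond} is optimal, and taking $\kappa$ large shows that it is optimal even for BER alone. By (ii), the free exponent in Step~3 cannot be avoided: no proof can use Assumption~\ref{ass} at only finitely many fixed exponents. The examples have large excess risk, so they do not address the optimality of the rate in $N$.

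\section{Relation to existing work}
Theorem~\ref{thm:main} and the risks in it are due to Futami et al.\ \cite{futami22}, who built on \cite{xr}. Futami \cite{futami25} later published a conference paper on the same analysis. Our comparison is with \cite[Appendix~D.7]{futami22}, the only proof of the theorem that we know; we have not examined the proofs in \cite{futami25}.

That proof starts from the transportation lemma (\cite[Lemma~4.18]{blm}, \cite[Lemma~A.1]{xr}). The lemma is derived from the Donsker--Varadhan formula and bounds a difference of means by the generalized inverse of the Legendre transform of a cumulant bound. Evaluating this inverse gives $a+b\le\sqrt{2\sigma^2(x,\theta)a}$ for each $\theta$. H\"older's inequality then bounds the average of these square roots, and the two comparisons in our Step~1 finish the argument. We take those comparisons from \cite{futami22}, and Steps~2 and~3 replace all the rest. The Legendre transform selects a separate exponent for each $\theta$, and H\"older's inequality gives up exactly what that selection gained. This is why one common exponent reaches the same constant.

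The individual ingredients of our proof are classical. The last inequality in Eq.~\eqref{eq:key} is the comparison between the R\'enyi and KL divergences \cite[Theorems~3 and~5]{veh}. It is also what the Donsker--Varadhan inequality reduces to for the test function $\rho L$. The shift of the exponent is familiar from the study of sub-Gaussian privacy losses \cite{bs}, and averaging before tuning the exponent is customary in PAC-Bayesian theory \cite{alquier}. The identity in Step~1 is the standard variational formula for mutual information, which was recently used for uncertainty decomposition in \cite{acb}. Our contribution is the observation that these elementary facts suffice. The examples in Proposition~\ref{prop:tight} are modeled on the strongly biased Bernoulli variables of the Kearns--Saul inequality \cite{ks,bk}; we prove the estimate we need directly.

\section{Conclusion}
We derived the excess risk bound for epistemic uncertainty from the identity $p_\theta e^L=p_*$ and Jensen's inequality. The conditional bound, the unconditional bound and the sub-gamma variant all come from averaging one linear inequality. The constant is optimal, and the sub-Gaussian condition is needed only for exponents up to $2$.

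\appendix

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\subsection{The model and its risks}
Fix $\kappa>0$ and let $t\ge2$ tend to infinity. Put $\varepsilon:=e^{-t}$ and $M:=\lceil e^{\kappa t}\rceil$. Labels and parameters range over $\{0,1,\dots,M\}$, with $\theta^*=0$, and nothing depends on $x$ or $\zN$. For $1\le j\le M$, define
\[
p_*(0):=1-\frac1t,\qquad p_*(j):=\frac1{tM},\qquad p_j:=\varepsilon p_*+(1-\varepsilon)\delta_j,
\]
where $\delta_j$ is the point mass at $j$. Let $q$ be uniform on $\{1,\dots,M\}$.

Set $u:=\ln(\varepsilon+(1-\varepsilon)tM)=\kappa t+o(t)$ and $w:=1+u/t$, so that $w\to1+\kappa$. For $\theta=j$,
\[
L(y)=-u+wt\,\mathbf{1}\{y\ne j\},\qquad \pi:=p_j(Y\ne j)\le e^{-t}.
\]
Hence $\ER=a=t-w/M=t+o(t)$ and $b=u-wt\pi=\kappa t+o(t)$.

The ratio $p^q/p_*$ equals $\varepsilon$ at $0$ and $\beta:=\varepsilon+(1-\varepsilon)t\in[1,t]$ elsewhere. In particular, $0\le\KL(p^q|p_*)\le\ln t$. It follows that
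\begin{equation}\label{eq:risks}
\PER=t-1-\frac{\ln\beta}{t}=t+o(t),\qquad\BER=b-\KL(p^q|p_*)=\kappa t+o(t).
\end{equation}

\subsection{The sub-Gaussian constant}
The left-hand side of Eq.~\eqref{eq:subg} equals $g(\rho wt)$, where $g(\lambda):=\ln(1-\pi+\pi e^\lambda)-\pi\lambda$. We claim that
\[
g(\lambda)\le(\lambda-t)_++\frac{3\lambda^2}{t^2}\qquad(\lambda\ge0).
\]
If $\lambda\ge t/2$, then $g(\lambda)\le\ln(1+e^{\lambda-t})\le(\lambda-t)_++\ln2$, and $\ln2<3/4\le3\lambda^2/t^2$. If $\lambda\le t/2$, then
\[
g(\lambda)\le\pi(e^\lambda-1-\lambda)\le\frac{\lambda^2e^{-t/2}}{2}\le\frac{3\lambda^2}{t^2},
\]
because $t^2e^{-t/2}\le16/e^2<6$. This proves the claim.

For $r>0$, define $\varphi(r):=4(r-1)_+/r^2=\bigl(1-(1-2/r)^2\bigr)_+$. The claim becomes
\begin{equation}\label{eq:cgf}
g(\rho wt)\le\frac{\rho^2}{2}\,w^2\Bigl(\frac t2\,\varphi(\rho w)+6\Bigr).
\end{equation}

\emph{Proof of (i).} Since $\varphi\le1$, Assumption~\ref{ass} holds with $\sigma^2=w^2(t/2+6)$. Then $\sqrt{2\sigma^2\ER}=(1+\kappa)t+o(t)$, and Eq.~\eqref{eq:risks} gives the three limits.

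\emph{Proof of (ii).} Choose $\rho_0$ and $\eta>0$ with $(\rho_0-\eta,\rho_0+\eta)\subset J$, and take $\kappa:=2/\rho_0-1>0$. Then $\rho_0w\to2$. For all large $t$ and all positive $\rho\notin J$,
\[
|\rho w-2|\ge w\eta-|\rho_0w-2|\ge\eta,\qquad\text{so}\qquad\varphi(\rho w)\le\gamma:=1-\Bigl(\frac{\eta}{2+\eta}\Bigr)^2<1 .
\]
By Eq.~\eqref{eq:cgf}, the inequality in Eq.~\eqref{eq:subg} holds for these $\rho$ with $\sigma^2=w^2(\gamma t/2+6)$. Taking $\sigma_p^2:=\sigma^2+1$, we find that $(\PER+\BER)/\sqrt{2\sigma_p^2\ER}\to\gamma^{-1/2}>1$. Thus Eq.~\eqref{eq:cond} fails for large $t$. \qed

\section{Discussion about the squared loss}\label{app:square}
The companion result \cite[Theorem~2]{futami22} is the bias--variance decomposition. We record it for completeness and claim no simplification.

The loss is now $|y-f_\theta(x)|^2$, the prediction is $\bar f(x):=\E_qf_\theta(x)$, and the labels in BER are drawn from $N(f_\theta(x),v^2)$. Assume finite second moments and $\E_{\nu(Y|x)}Y=f_{\theta^*}(x)$. Apply the identity $\E(W-c)^2=\mathrm{Var}\,W+(\E W-c)^2$ to $W=Y$, first under the true distribution and then under the model. This gives
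\[
\ER=\langle(f_\theta-f_{\theta^*})^2\rangle,\qquad\PER=\langle(\bar f-f_{\theta^*})^2\rangle,\qquad\BER=\langle(f_\theta-\bar f)^2\rangle .
\]
Applying it once more, to $W=f_\theta(x)$ under $q$ with $c=f_{\theta^*}(x)$, gives $\PER+\BER=\ER$. Since the loss is nonnegative, this is at most the test error. In the unconditional case it is at most $C_1\ln N/N^\alpha$ whenever Eq.~\eqref{eq:pac} holds for the squared loss.

\end{document}
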